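\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{goal}[theorem]{Goal}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}

\title{Online bipartite matching in random order without coin flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic algorithms for online bipartite matching when the online vertices arrive in random order.
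The best known deterministic competitive ratio has been $1-1/e$ since 2008, while the randomized \textsc{Ranking} algorithm attains $0.696$.
We show that randomization gives no asymptotic advantage: any ratio attained by a randomized algorithm is attained, up to $o(1)$, by a deterministic one.
In particular, we give a deterministic polynomial-time algorithm with ratio $0.696-o(1)$.
Our method adapts the approach of Choo, Gouleakis, Ling and Bhattacharyya to imperfect advice, which runs a test on a sublinear prefix and then either mimics a predicted matching or reverts to a baseline.
We show that when a suitable test fails, the arrival order holds enough randomness to run the baseline.
For general online problems with bounded differences, we show that randomization is worth an additive $\Theta(\sqrt n)$ in the worst case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Online bipartite matching is a standard example of what randomization can do for an online algorithm.
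In the problem of Karp, Vazirani and Vazirani \cite{KVV90}, a set $U$ of $n$ offline vertices is known in advance and $n$ online vertices arrive one by one.
Each arrival reveals its neighbors and must at once be matched to a free neighbor or discarded.
If an adversary picks the order, deterministic algorithms can guarantee only half of the maximum matching size $n^*$, whereas the randomized \textsc{Ranking} algorithm guarantees a $1-1/e$ fraction.

In the \emph{random order} model, the adversary picks the graph $\cG^*$ and the online vertices are shuffled uniformly.
The competitive ratio of an algorithm $\cA$ at size $n$ is
\begin{equation}
\label{eq:ratio}
\min_{\cG^*:\ n^*\ge 1}\ \frac{\E[\text{size of the matching produced by }\cA]}{n^*}\;,
\end{equation}
where the expectation is over the order and over any coins of $\cA$.
Goel and Mehta \cite{GM08} showed that the deterministic \textsc{Greedy} algorithm has ratio $1-1/e$ in this model.
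\textsc{Ranking} was later shown to do strictly better \cite{KMT11}, with ratio at least $0.696$ \cite{MY11}.
To the best of our knowledge, no deterministic algorithm was known to beat $1-1/e$; see, for example, Table~1 of \cite{CGLB24}.

\begin{goal}
\label{goal:main}
Let $\beta$ be the competitive ratio of a randomized algorithm for online bipartite matching in random order.
Is there a deterministic algorithm with ratio $\beta-o(1)$? Is there one that beats $1-1/e$ in polynomial time?
\end{goal}

It is natural to try to read random bits off the arrival order, but there are three obstacles.
First, vertices with the same neighbors are indistinguishable, so the adversary controls how much randomness is visible.
Second, the bits must be independent of the order on which the simulated algorithm runs, so the arrivals that supply them are sacrificed.
Third, \textsc{Ranking} uses about $n\log n$ bits, which is as much as the entire arrival order can hold.

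We overcome these obstacles with an idea that Choo, Gouleakis, Ling and Bhattacharyya \cite{CGLB24} introduced to handle untrusted advice.
Their algorithm spends $o(n)$ arrivals testing a predicted histogram of the online vertices.
It then either mimics a maximum matching of the predicted graph or hands over to a black-box baseline.
We have no advice, so we build the prediction from the prefix itself.
Our observation is that this prediction is poor only when the prefix is diverse, and a diverse prefix supplies many random bits.
Our contributions are as follows.

\paragraph{1. Achieving Goal~\ref{goal:main}}\hspace{0pt}\\
We give a deterministic meta-algorithm \textsc{TestAndSeed} that attains ratio $\beta-o(1)$ from any randomized baseline with ratio $\beta$ (Theorem~\ref{thm:main}).
The guarantee holds for every graph, however small $n^*$ is.
Hence the optimal deterministic and randomized ratios have the same limit.
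With \textsc{Ranking} as the baseline, the algorithm runs in polynomial time and has ratio at least $0.696-o(1)$.

\paragraph{2. The value of randomization for other online problems}\hspace{0pt}\\
Borodin, Karavasilis and Zhang \cite{BKZ25} ask whether a randomized algorithm under adversarial order can outperform every deterministic algorithm under random order.
We answer this for problems in which requests have polynomial length and a single step affects the payoff by at most one.
Every randomized algorithm for such a problem can be derandomized in random order at an additive cost of $O(\sqrt n)$ (Theorem~\ref{thm:general}), and this is tight (Theorem~\ref{thm:hardness}).

\section{Preliminaries and related work}
\label{sec:prelims}

Following \cite{CGLB24}, we call the neighborhood $t\subseteq U$ of an online vertex its \emph{type}, and describe an instance by its histogram of types.
The true histogram is $c^*$, and it has $r^*$ non-zero entries.
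Algorithms know $n$ and see only the types of the arrivals; online vertices carry no identifiers.
We write $\nu(\cH)$ for the maximum matching size of an instance $\cH$, and $(x)_+$ for $\max\{x,0\}$.
Logarithms are in base two.

Let $\rdet(n)$ and $\rrand(n)$ be the best values of \eqref{eq:ratio} over deterministic and randomized algorithms.
A randomized algorithm with ratio $\beta$ at size $n$ gives one with ratio $\beta$ when either side has a known smaller size: pad the instance with isolated vertices, inserting the online ones at uniformly random positions.
We use this padding without further mention.
It shows that $\rrand(n)$ is non-increasing, so $\rrand(n)$ has a limit.

\paragraph{Lipschitz games.}
In an online game of length $n$, requests from a finite set $\Sigma$ arrive one at a time, and each receives an immediate answer from a finite set.
The payoff is a real function $F$ of the sequence of $n$ request--answer pairs.
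The game is \emph{Lipschitz} if changing one pair changes $F$ by at most $1$.
An instance in random order is again a histogram of requests.
Matching is such a game: answers are offline vertices, and $F$ counts the offline vertices named by at least one of their neighbors.

\subsection{Deterministic and randomized online matching}

\textsc{Greedy} fixes an order on $U$ and gives each arrival its first free neighbor.
\textsc{Ranking} does the same with a uniformly random order on $U$.
Table~\ref{tab:ratios} places our result among the known guarantees.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
& Adversarial order & Random order\\
\midrule
randomized & $1-1/e$ \cite{KVV90} & $0.696$ \cite{MY11}\\
deterministic, earlier work & $1/2$ & $1-1/e\approx 0.632$ \cite{GM08}\\
deterministic, this work (polynomial time) & & $0.696-o(1)$\\
deterministic, this work (no time bound) & & $\rrand(n)-o(1)$\\
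\bottomrule
\end{tabular}
\caption{Attainable competitive ratios. Any better analysis of \textsc{Ranking} in random order improves the third row by the same amount.}
\label{tab:ratios}
\end{table}

On the negative side, no algorithm has asymptotic ratio above $0.823$ in random order \cite{MOS12}, a bound since lowered to $1-e^{1-e}\approx0.821$ \cite{CGPV25}.
A two-vertex gadget gives $\rdet(2)\le 3/4$, and $3/4$ is usually quoted as the deterministic hardness bound \cite{GM08,CGLB24}.
Section~\ref{sec:gadget} explains why repeating the gadget does not extend this bound to large $n$.

The number of coins needed under \emph{adversarial} order has also been studied.
D\"urr, Konrad and Renault \cite{DKR16} approach $1-1/e$ with a variant of \textsc{Ranking} that uses $O(n)$ bits, and about $\log\log n$ bits are necessary and sufficient to beat $1/2$ \cite{PB19,BNW23}.
We need to retain the stronger random order guarantee of \textsc{Ranking}, so we preserve its performance on each instance.

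\subsection{Testing a prefix and extracting randomness from it}

The structure of our algorithm and the subroutine \textsc{Mimic} come from \textsc{TestAndMatch} \cite{CGLB24}.
Section~5.4 of that paper also notes that a histogram with $o(n)$ types can be recognized, learned from a prefix, and mimicked.
Learning from a random prefix goes back at least to Devanur and Hayes \cite{DH09}.
Our test is simpler than the $L_1$ estimator used in \cite{CGLB24}: it compares the number of observed types with the predicted matching size.

Using the input as a source of randomness is an established idea in complexity theory \cite{GW02}.
The closest work in the online setting is \cite{BKZ25}.
It extracts one biased bit from a random order and uses it to simulate barely random algorithms for problems such as knapsack and interval selection.

\subsection{Tools for obtaining and saving random bits}

We extract bits by the method of Elias \cite{Elias72}.

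\begin{lemma}
\label{lem:elias}
Condition on the histogram $a$ of the first $k$ arrivals, and let $W=k!/\prod_t a(t)!$.
Let $I\in\{0,\dots,W-1\}$ be the lexicographic index of the prefix among all sequences with histogram $a$.
Then the remaining arrivals are in uniformly random order, and $I$ is uniform and independent of that order.
For every positive integer $R$, the residue $I \bmod R$ is within total variation distance $R/W$ of uniform.
The index $I$ is computable in polynomial time.
\end{lemma}
\begin{proof}
All type sequences with histogram $c^*$ are equally likely, and those with prefix histogram $a$ form a product set.
Each residue has probability within $1/W$ of $1/R$.
Finally, $I$ is a sum of at most $k^2$ multinomial coefficients.
\end{proof}

The next lemma is the sampling argument of Newman \cite{Newman91}, used for online algorithms in \cite{BKKK11}.

\begin{lemma}
\label{lem:newman}
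Let $f_1,\dots,f_M$ be functions of a random variable $\omega$ with values in $[0,b]$, let $\eta>0$, and let $R\ge(b/\eta)^2\log(2M)$ be an integer.
There are fixed $\omega_0,\dots,\omega_{R-1}$ such that $\frac1R\sum_i f_j(\omega_i)\ge\E f_j-\eta$ for every $j$.
\end{lemma}
\begin{proof}
Draw the $\omega_i$ independently.
By Hoeffding's inequality, each $j$ fails with probability at most $e^{-2R\eta^2/b^2}<1/M$.
\end{proof}

For polynomial running time we use a pseudorandom generator.
A \emph{read-once branching program} of width $w$ reads its input bits in order and has at most $w$ states at each step.
Its transitions are arbitrary, and its final state determines whether it accepts.

\begin{theorem}[special case of Nisan and Zuckerman \cite{NZ96}]
\label{thm:nz}
There is a constant $C$ such that for all sufficiently large $S$ there is a map $G:\{0,1\}^{CS}\to\{0,1\}^{S^2}$, computable in time polynomial in $S$, with the following property.
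For every read-once branching program of width at most $2^S$ on $S^2$ bits, its acceptance probabilities on a uniform string and on $G(z)$ with $z$ uniform differ by at most $S^{-3}$.
\end{theorem}

\section{Impossibility of lossless derandomization}
\label{sec:hardness}

Random order does not always replace coins.
If nearly all requests are identical, a deterministic algorithm may have to commit before it has seen anything random.

\begin{theorem}
\label{thm:hardness}
For all integers $1\le g\le n/2$, there is a Lipschitz game of length $n$ with three possible requests such that:
\begin{enumerate}
\item a randomized algorithm is $1/2$-competitive under adversarial order;
\item for every deterministic algorithm, there is an instance with optimum $g$ on which its expected payoff in random order is at most $(2g^2/n)\cdot g$.
\end{enumerate}
\end{theorem}
\begin{proof}
The requests are $\bot,1,2$ and the answers are $1,2$.
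For $j\in\{1,2\}$, let $x_j$ count the answers equal to $j$ among the first $2g$ answers, and let $y_j$ count all requests equal to $j$.
The payoff
\[
F=\max_{j\in\{1,2\}}\ \min\{(x_j-g)_+,\ y_j\}
\]
is Lipschitz, and the optimum is $\max_j\min\{g,y_j\}$.
Choosing $j$ uniformly and always answering $j$ earns at least half of this in expectation.

Now run a deterministic algorithm on $2g$ copies of $\bot$.
Some $j$ then has $x_j\le g$.
Consider the instance with $g$ copies of $j$ and $n-g$ copies of $\bot$, whose optimum is $g$.
The algorithm earns nothing unless a copy of $j$ lands in the first $2g$ positions.
This has probability at most $2g^2/n$.
\end{proof}

Taking $g=\lfloor\sqrt{n/8}\rfloor$ gives an additive gap of at least $g/4=\Omega(\sqrt n)$.
Taking $g=o(\sqrt n)$ makes the deterministic ratio tend to zero.
So a multiplicative guarantee that covers small optima, as Goal~\ref{goal:main} requires, must use more about matching than the Lipschitz property.

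\section{Deterministic matching for the random order model}
\label{sec:main}

In this section we present \textsc{TestAndSeed}.
Throughout, $n$ is larger than a suitable absolute constant, \textsc{Baseline} is a randomized algorithm with ratio $\beta$ at size $n$, and
\[
k=\left\lceil \frac{n}{(\log n)^{1/8}}\right\rceil,\qquad \eps=\frac kn,\qquad N=n-k.
\]
The first $k$ arrivals are the \emph{prefix} and the other $N$ are the \emph{suffix}.

\paragraph{Using the prefix as advice.}
Let $a$ be the histogram of the prefix, and let $\hat r\ge1$ be its number of distinct types.
Our advice is $\hat c(t)=\lfloor a(t)/\eps\rfloor$.
Let $\hat M$ be a maximum matching of the graph with histogram $\hat c$, and let $\hat n=|\hat M|$.
As in \cite{CGLB24}, \textsc{Mimic} matches an arrival of type $t$ along an unused type-$t$ edge of $\hat M$ if there is one, and discards it otherwise.

\begin{algorithm}[h]
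\caption{\textsc{TestAndSeed}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Leave the prefix unmatched. Compute $\hat r$, $\hat c$, $\hat M$, $\hat n$ and the index $I$ of Lemma~\ref{lem:elias}
\IF{$\hat n\ge 4\hat r/\eps^6$ (the test passes)}
  \STATE Run \textsc{Mimic} on the suffix
\ELSE
  \STATE Let $Q$ be the least power of two with $Q\ge 8\hat r/\eps^7$, and let $L=C_0Q$
  \IF{$\hat r\ge2$}
    \STATE Run $\textsc{Seeded}(\textsc{Baseline},Q,\ I\bmod 2^L)$ on the suffix
  \ELSE
    \STATE Let $t_0$ be the only type in the prefix. Match later arrivals of type $t_0$ greedily
    \STATE Run $\textsc{Seeded}(\textsc{Blurred},Q,\ p\bmod 2^L)$ on the suffix with each type $t$ replaced by $t\setminus t_0$, where $p$ is the position of the first arrival with $t\setminus t_0\neq\emptyset$
  \ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

\paragraph{Intuition behind \textsc{TestAndSeed}.}
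Apart from a small relative error, the advice is off by $\mathrm{poly}(1/\eps)$ vertices per type on average.
If the predicted matching is much larger than the number of types, \textsc{Mimic} is therefore nearly optimal.
Otherwise, both the number of types and the matching size are at most $Q=\hat r\cdot\mathrm{poly}(1/\eps)$.
We show that $O(Q)$ random bits then suffice to run \textsc{Baseline}.
Meanwhile, each distinct type in the prefix after the first contributes about $\log n$ bits to $I$.
This factor of $\log n$ pays for all the powers of $1/\eps$.
A prefix with a single type supplies no bits, and there we use the arrival time of the first vertex that needs them.

The subroutine \textsc{Seeded} and the absolute constant $C_0$ are defined in Section~\ref{sec:seeded}, and \textsc{Blurred} in Section~\ref{sec:extract}.
We first state the guarantee.

\begin{theorem}
\label{thm:main}
For all sufficiently large $n$, \textsc{TestAndSeed} is a deterministic algorithm with competitive ratio at least $\beta-9\eps=\beta-O((\log n)^{-1/8})$ in random order.
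If \textsc{Baseline} is \textsc{Ranking}, it runs in time polynomial in $n$.
\end{theorem}

Applying this to optimal baselines, and to \textsc{Ranking} with the bound $\beta\ge0.696$ of \cite{MY11}, achieves Goal~\ref{goal:main}.

\begin{corollary}
\label{cor:main}
We have $\lim_{n\to\infty}\rdet(n)=\lim_{n\to\infty}\rrand(n)$.
Moreover, a deterministic polynomial-time algorithm attains ratio $0.696-o(1)$.
\end{corollary}

Section~\ref{sec:advice} shows what each outcome of the test tells us.
Section~\ref{sec:seeded} reduces the number of random bits that we need, and Section~\ref{sec:extract} finds those bits in the arrival order.
Section~\ref{sec:finish} combines the cases.

\subsection{Effect of the number of types on advice quality}
\label{sec:advice}

The plain $L_1$ error of $\hat c$ can far exceed $n^*$, because of frequent types that contribute little to the matching.
We therefore allow each type a relative error of $\eps$ and measure only the excess:
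\[
d(t)=\big(|\hat c(t)-c^*(t)|-\eps c^*(t)\big)_+,\qquad \Delta=\sum_t d(t).
\]
Call the prefix histogram $a$ \emph{good} if $r^*\le4\hat r/\eps^2$ and $\Delta\le4\hat r/\eps^5$.

\begin{lemma}
\label{lem:good}
The prefix histogram is good with probability at least $1-2\eps$.
\end{lemma}
\begin{proof}
Types with $c^*(t)=0$ have $d(t)=0$.
Fix a type with $c=c^*(t)>0$.
The count $a(t)$ is hypergeometric with mean $\eps c$ and variance at most $\eps c$.
So $Z=a(t)/\eps$ has mean $c$ and variance at most $c/\eps$.
Since $(|x|-h)_+\le x^2/(4h)$ for $h>0$, and rounding changes $Z$ by at most $1$,
\[
\E\, d(t)\le1+\frac{\E(Z-c)^2}{4\eps c}\le1+\frac1{4\eps^2}\le\frac1{\eps^2}.
\]
By Markov's inequality, $\Delta\le r^*/\eps^3$ with probability at least $1-\eps$.

It remains to show that $r^*\le4\hat r/\eps^2$ with probability at least $1-\eps$.
This always holds if $r^*\le4/\eps^2$.
Otherwise, fix one vertex of each type, and let $Y\le\hat r$ count the fixed vertices in the prefix.
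Then $Y$ is hypergeometric with mean $\eps r^*$ and variance at most $\eps r^*$.
Chebyshev's inequality gives $\Pr[Y<\eps r^*/2]\le4/(\eps r^*)\le\eps$.
Outside this event, $r^*\le2\hat r/\eps\le4\hat r/\eps^2$.
\end{proof}

\begin{lemma}
\label{lem:test}
Suppose $a$ is good.
If the test passes, \textsc{Mimic} makes at least $(1-6\eps)n^*$ matches.
If the test fails, then $r^*\le Q$ and $n^*\le\eps Q$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}
\label{eq:nhat}
\hat n\ge(1-\eps)n^*-\Delta.
\end{equation}
View a maximum matching of $\cG^*$ as a flow from types to offline vertices, and scale it by $1-\eps$.
The flow out of type $t$ is now at most $(1-\eps)c^*(t)\le\hat c(t)+d(t)$.
Removing at most $d(t)$ units for each $t$ makes the flow feasible for $\hat c$.
Integrality of maximum flows gives \eqref{eq:nhat}.

Next, consider a type with $a(t)\ge1$.
We have $a(t)\le2\eps\hat c(t)$, because $\lfloor x\rfloor\ge x/2$ for $x\ge1$.
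We also have $c^*(t)\ge(\hat c(t)-d(t))/(1+\eps)\ge(1-\eps)\hat c(t)-d(t)$.
The suffix thus contains at least $(1-3\eps)\hat c(t)-d(t)$ vertices of type $t$.
If $\hat M$ has $x(t)\le\hat c(t)$ edges of type $t$, then \textsc{Mimic} uses at least $(1-3\eps)x(t)-d(t)$ of them.
In total, it makes at least $(1-3\eps)\hat n-\Delta$ matches.

If the test passes, then $\Delta\le\eps\hat n$, so \eqref{eq:nhat} gives $\hat n\ge(1-2\eps)n^*$.
The number of matches is at least $(1-4\eps)\hat n\ge(1-6\eps)n^*$.

If the test fails, then \eqref{eq:nhat} gives
\[
n^*\le\frac{\hat n+\Delta}{1-\eps}\le\frac{4\hat r}{\eps^6}\cdot\frac{1+\eps}{1-\eps}\le\frac{8\hat r}{\eps^6}\le\eps Q,
\]
and $r^*\le4\hat r/\eps^2\le Q$.
\end{proof}

\subsection{Running the baseline from a short seed}
\label{sec:seeded}

For large $n$, the choice of $Q$ ensures that
\begin{equation}
\label{eq:Q}
\max\{2/\eps,\ \log\log n\}\ \le\ Q\ \le\ 16\,\hat r\,(\log n)^{7/8}\ \le\ n^2.
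\end{equation}
Let $q=\min\{Q,n\}$.
We first shrink the offline side to $q$ vertices by hashing, a device also used in streaming algorithms for matching \cite{CCE16}.
For a map $h:U\to[q]$, the \emph{folding} $h(\cH)$ of an instance $\cH$ replaces each type $t$ by its image $h(t)$.
Folding does not increase the number of types, and it does not change which online vertices are isolated.
An online matching of $h(\cH)$ gives one of the same size in $\cH$: when $v$ is matched to $i\in[q]$, match it to its first neighbor in $h^{-1}(i)$.
That neighbor is free, since $i$ is used only once.

\begin{lemma}
\label{lem:fold}
There is a family of maps $h:U\to[q]$, indexed by $O(Q)$ bits and computable in polynomial time, such that $\E_h\,\nu(h(\cH))\ge(1-\eps)\nu(\cH)$ whenever $\nu(\cH)\le\eps Q$.
\end{lemma}
\begin{proof}
If $Q\ge n$, use a fixed bijection.
Otherwise, let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge Q\lceil\log n\rceil$.
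Give each $u\in U$ a distinct label of $\lceil\log n\rceil$ bits, and let $f_u$ be the polynomial over $\mathbb F$ with these bits as coefficients.
For uniform $y_1,y_2\in\mathbb F$, let $h(u)$ consist of the first $\log Q$ coordinates of $y_2f_u(y_1)$ in a fixed basis over $\mathbb F_2$.
This takes $O(\log Q+\log\log n)=O(Q)$ bits.

For $u\ne u'$, we have $f_u(y_1)=f_{u'}(y_1)$ with probability at most $1/Q$.
For any other $y_1$, the element $y_2(f_u(y_1)-f_{u'}(y_1))$ is uniform.
Hence $\Pr[h(u)=h(u')]\le2/Q$.
Fix a maximum matching of $\cH$, of size $\nu$.
Its offline endpoints form at most $\binom{\nu}{2}\cdot 2/Q\le\eps\nu$ colliding pairs in expectation.
Deleting one edge per colliding pair leaves a matching of $h(\cH)$.
\end{proof}

Even after folding, \textsc{Ranking} uses about $q\log q$ bits, which can be more than the prefix holds.
The next lemma removes the logarithm.

\begin{lemma}
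\label{lem:coins}
Let $\cA$ be a randomized algorithm for instances with $N$ online and $q$ offline vertices.
Its coins can be replaced by a fixed function of $O(Q)$ uniform bits so that, on every instance with at most $Q$ types, its expected matching size in random order drops by at most $\eps$.
If $\cA$ is \textsc{Ranking}, this function is computable in polynomial time.
\end{lemma}
\begin{proof}
\textbf{Arbitrary $\cA$.}
There are at most $M=(2^Q(n+1))^Q$ such instances.
For each one, the matching size averaged over arrival orders is a function of the coins with values in $[0,Q]$.
Apply Lemma~\ref{lem:newman} with $\eta=\eps$, taking $R$ to be the least admissible power of two.
Selecting one of the $R$ fixed coin sequences takes $\log R=O(\log Q+\log\log n)=O(Q)$ bits, by \eqref{eq:Q}.

\textbf{$\cA$ is \textsc{Ranking}.}
Generate the ranking from first to last.
When $j$ offline vertices remain, read $5\log Q$ bits as an integer and use its residue modulo $j$ to select the next one.
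Each choice is within total variation distance $Q^{-4}$ of uniform, so the whole ranking is within $Q^{-3}$ of uniform.
This changes the expected matching size by at most $Q^{-2}$.

Now fix the instance and the arrival order.
\textsc{Ranking} produces the same matching as the process in which the \emph{offline} vertices, in rank order, each take their earliest free online neighbor \cite{KVV90}.
Indeed, both processes match the first-ranked offline vertex to its earliest neighbor, if it has one; delete these vertices and apply induction.

In the second process, the online vertices of any one type are matched in order of arrival.
So the process can be simulated in one pass over the random bits while storing only:
\begin{itemize}
\item the set of offline vertices ranked so far, which has at most $2^Q$ values;
\item the number of matched vertices of each type, which has at most $\binom{2Q}{Q}\le4^Q$ values, as these are at most $Q$ non-negative integers with sum at most $Q$;
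\item the bits read so far for the current choice, which have at most $Q^5$ values.
\end{itemize}
Let $S=8Q$.
For each $j\in[Q]$, the event that the matching has size at least $j$ is thus decided by a read-once branching program of width at most $8^QQ^5\le2^S$, reading at most $5Q\log Q\le S^2$ bits.
The instance and the arrival order are built into its transitions.

Take the bits from the generator of Theorem~\ref{thm:nz}, which has seed length $O(Q)$ and does not depend on the program.
Summing over $j$, the expected size changes by at most $Q\cdot S^{-3}\le Q^{-2}$.
The total error is at most $2Q^{-2}\le\eps$ for every arrival order.
\end{proof}

Choose the integer constant $C_0$ so that the seeds of Lemmas~\ref{lem:fold} and~\ref{lem:coins} fit together into $L=C_0Q$ bits.
For an $L$-bit number $z$, the deterministic algorithm $\textsc{Seeded}(\cA,Q,z)$ uses disjoint parts of $z$ to choose $h$ and the coins of $\cA$.
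It then runs $\cA$ on the folded arrivals.

\begin{lemma}
\label{lem:seeded}
Let $\cH$ have $N$ online vertices, at most $Q$ types, and $\nu(\cH)\le\eps Q$.
Suppose $\cA$ has ratio at least $\beta'\in[0,1]$ on every folding of $\cH$.
If $z$ is uniform and independent of the arrival order, then $\textsc{Seeded}(\cA,Q,z)$ makes at least $(\beta'-2\eps)\nu(\cH)$ matches in expectation.
\end{lemma}
\begin{proof}
We may assume $\nu(\cH)\ge1$.
For each fixed $h$, the folding is a fixed instance with at most $Q$ types that arrives in random order.
By Lemmas~\ref{lem:fold} and~\ref{lem:coins}, the expected size is at least $\beta'(1-\eps)\nu(\cH)-\eps\ge(\beta'-2\eps)\nu(\cH)$.
\end{proof}

\subsection{Extracting the seed from the arrival order}
\label{sec:extract}

Let $\cH_a$ be the instance formed by the suffix; its histogram is $c^*-a$.
Theorem~\ref{thm:main} is trivial if $\beta\le9\eps$, so we assume $\beta>9\eps$.
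By \eqref{eq:Q}, for large $n$,
\begin{equation}
\label{eq:L}
2^L\le n^{\hat r/8}.
\end{equation}

\begin{lemma}
\label{lem:diverse}
Suppose $a$ is good, the test fails, and $\hat r\ge2$.
Conditioned on $a$, \textsc{TestAndSeed} makes at least $(\beta-3\eps)\nu(\cH_a)$ matches in expectation.
\end{lemma}
\begin{proof}
Positive integers satisfy $x!\,y!\le(x+y-1)!$, so $\prod_t a(t)!\le(k-\hat r+1)!$.
The number of arrangements of the prefix is therefore
\[
W\ge\frac{k!}{(k-\hat r+1)!}\ge(k!)^{(\hat r-1)/k}\ge(k/e)^{\hat r-1}\ge n^{\hat r/4}.
\]
The second inequality holds because its left side is the product of the $\hat r-1$ largest factors of $k!$.
The last uses $k/e\ge\sqrt n$ and $\hat r-1\ge\hat r/2$.

By Lemma~\ref{lem:elias} and \eqref{eq:L}, the seed $I\bmod2^L$ is independent of the order of the suffix and within total variation distance $n^{-\hat r/8}\le\eps$ of uniform.
By Lemma~\ref{lem:test}, $\cH_a$ satisfies the hypotheses of Lemma~\ref{lem:seeded} with $\beta'=\beta$.
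Replacing a uniform seed by ours costs at most a further $\eps\,\nu(\cH_a)$.
\end{proof}

\paragraph{A prefix with a single type.}
When $\hat r=1$, the seed comes from an arrival time within the suffix.
Since \textsc{Baseline} may itself depend on arrival times, we hide from it the part of the time that we use.

Cut the $N$ suffix positions into consecutive blocks of length $2^L$, the last of which may be incomplete.
Call an arrival order \emph{separated} if its non-isolated vertices lie in distinct complete blocks.
The \emph{outline} of a separated order lists the type and block of each non-isolated vertex.
Given the outline, the offsets of these vertices within their blocks are independent and uniform.

The randomized algorithm \textsc{Blurred} uses its own coins to draw one uniform position in each complete block.
It presents each non-isolated arrival to \textsc{Baseline} at the position drawn for its block, filling the preceding gap with isolated vertices, and copies the decision.
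It stops matching if separation is violated.
If \textsc{Baseline} is \textsc{Ranking}, which already ignores isolated arrivals, we simply let \textsc{Blurred} be \textsc{Ranking}.
In both cases:
\begin{enumerate}
\item[(i)] with its coins fixed, the decisions of \textsc{Blurred} on a separated order depend only on the outline;
\item[(ii)] conditioned on the order being separated, \textsc{Blurred} and \textsc{Baseline} have the same expected matching size.
\end{enumerate}

\begin{lemma}
\label{lem:single}
Suppose $a$ is good, the test fails, and $\hat r=1$.
Conditioned on $a$, \textsc{TestAndSeed} makes at least $(\beta-4\eps)\nu(\cH_a)$ matches in expectation.
\end{lemma}
\begin{proof}
Here $\hat c(t_0)=n$, so $|t_0|=\hat n<4/\eps^6$.
Every other type has $d(t)=(1-\eps)c^*(t)$, so at most $\Delta/(1-\eps)\le Q$ vertices have a type other than $t_0$.
The suffix thus holds at least $N-Q\ge|t_0|$ copies of $t_0$, and line 9 matches every offline vertex in $t_0$.

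Let $\cH'$ be the instance used in line 10, obtained from $\cH_a$ by replacing each type $t$ with $t\setminus t_0$.
Its matches do not conflict with those of line 9.
It has at most $Q$ types and at most $Q$ non-isolated online vertices, and
\[
\nu(\cH_a)-|t_0|\le\nu(\cH')\le\eps Q.
\]
Line 10 has no decision to make before position $p$, so its seed is available in time.

By \eqref{eq:Q} and \eqref{eq:L}, the order of $\cH'$ fails to be separated with probability at most
\[
Q\cdot\frac{2^L}{N}+\binom Q2\cdot\frac{2^L}{N-1}\le\eps.
\]
The same holds for every folding of $\cH'$, so by (ii), \textsc{Blurred} has ratio at least $\beta-\eps$ on each of them.
With an independent uniform seed, Lemma~\ref{lem:seeded} gives at least $(\beta-3\eps)\nu(\cH')$ expected matches.
Separated orders contribute at least $(\beta-4\eps)\nu(\cH')$ to this expectation.

By (i), the matching size on a separated order is a function of the outline and the seed.
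Given the outline, $p\bmod2^L$ is exactly uniform.
So separated orders contribute the same amount when the seed is $p\bmod2^L$.
The expected total is at least $|t_0|+(\beta-4\eps)\nu(\cH')\ge(\beta-4\eps)\nu(\cH_a)$.
\end{proof}

\subsection{Completing the analysis of \textsc{TestAndSeed}}
\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The histogram $a$ determines which branch is taken.
Since $\beta\le1$ and $\nu(\cH_a)\le n^*$, Lemmas~\ref{lem:test}, \ref{lem:diverse} and~\ref{lem:single} show that the expected matching size, conditioned on any good $a$, is at least $(\beta-6\eps)\nu(\cH_a)$.

Each online vertex of a fixed maximum matching lies in the suffix with probability $1-\eps$, so $\E\,\nu(\cH_a)\ge(1-\eps)n^*$.
By Lemma~\ref{lem:good}, histograms that are not good contribute at most $2\eps n^*$ to this expectation.
The expected matching size is therefore at least
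\[
(\beta-6\eps)(1-3\eps)\,n^*\ge(\beta-9\eps)\,n^*.
\]

The algorithm is deterministic, because the maps of Lemmas~\ref{lem:fold} and~\ref{lem:coins} are fixed in advance for each value of $Q$.
For \textsc{Ranking}, it computes one maximum matching, the index $I$, one hash function and one output of the generator, and then matches greedily.
As $Q\le n^2$, all of this takes polynomial time.
\end{proof}

\section{Further considerations}
\label{sec:extensions}

\subsection{Beating $1-1/e$ at every size}

The error term of Theorem~\ref{thm:main} decays slowly, and the algorithm is not meant for practical values of $n$.
Still, it gives an improvement over \textsc{Greedy} that needs no asymptotics.

\begin{corollary}
There are a constant $\delta>0$ and a deterministic polynomial-time algorithm whose ratio in random order is at least $1-1/e+\delta$ for every $n$.
\end{corollary}
\begin{proof}
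Choose $n_0$ so that \textsc{TestAndSeed} with \textsc{Ranking} has ratio at least $0.69$ for all $n\ge n_0$.
For $n<n_0$, run \textsc{Greedy}.
By the symmetry used in Lemma~\ref{lem:coins}, \textsc{Greedy} in random order is \textsc{Ranking} with the two sides exchanged.
So its ratio is at least $1-1/e$ on every instance \cite{GM08,DJK13}.
There are finitely many instances with $n<n_0$, and the ratio on each is rational.
Since $1-1/e$ is irrational, their minimum is strictly larger than $1-1/e$.
\end{proof}

\subsection{The $3/4$ gadget}
\label{sec:gadget}

In the gadget behind $\rdet(2)\le3/4$, one online vertex is adjacent to both offline vertices.
The other is adjacent only to the vertex that the algorithm chooses when the former arrives first.
It is remarked in \cite{CGLB24} that repeating this gadget limits deterministic algorithms to $3/4$.
This is true of \textsc{Greedy}, but a general algorithm can base its choice in one copy on the order of the others.

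Concretely, consider any disjoint union of $n/2$ gadgets.
All types are distinct, so $\hat r=k$, the test fails, and $Q\ge n$; no offline vertices are merged.
In expectation, at least a $1-2\eps$ fraction of the gadgets lie wholly in the suffix, and \textsc{Ranking} makes $7/4$ expected matches in each of these.
By Lemma~\ref{lem:coins} and the seed estimate in Lemma~\ref{lem:diverse}, \textsc{TestAndSeed} with \textsc{Ranking} has ratio at least $7/8-O(\eps)$ on such an instance.
More generally, Corollary~\ref{cor:main} shows that any asymptotic hardness bound for deterministic algorithms also holds for randomized ones.

\subsection{Other online problems}

If we accept an additive loss and drop the time bound, the same approach applies to all Lipschitz games with requests of polynomial length.

\begin{theorem}
\label{thm:general}
Fix an integer $d\ge1$, and consider a Lipschitz game of length $n$ with $|\Sigma|\le2^{n^d}$.
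For every randomized algorithm $\cA$, there is a deterministic algorithm $\cD$ such that, on every instance in random order,
\[
\E[\text{payoff of }\cD]\ \ge\ \E[\text{payoff of }\cA]-O(\sqrt n).
\]
The hidden constant depends only on $d$.
\end{theorem}

The proof is in Appendix~\ref{app:general}, and Theorem~\ref{thm:hardness} shows that the loss is optimal.
The theorem covers vertex-weighted matching, edge-weighted matching with free disposal, and AdWords, with polynomially many offline vertices and with weights or bids in $[0,1]$ of polynomial bit length.
In each case, removing a request--answer pair lowers the payoff by an amount in $[0,1]$, so the game is Lipschitz.
Every randomized competitive ratio for these problems, under adversarial or random order, is thus attained deterministically in random order up to $o(1)$ on instances with optimum $\omega(\sqrt n)$.

\section{Discussion and future directions}
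\label{sec:discussion}

We showed that deterministic and randomized algorithms have the same asymptotic competitive ratio for online bipartite matching in random order.
The value of that ratio remains open, and our work raises some further questions.

\begin{enumerate}
\item \textbf{An unknown number of arrivals.}\\
\textsc{TestAndSeed} uses $n$ to choose its prefix and to scale its advice, whereas \textsc{Greedy} needs no such information.
Does the equivalence hold when the number of online vertices is unknown?

\item \textbf{Efficient derandomization of other baselines.}\\
Our polynomial-time result relies on evaluating \textsc{Ranking} with a branching program of small width.
Which other matching algorithms admit such an evaluation?

\item \textbf{Small instances.}\\
We know that $1-1/e<\inf_n\rdet(n)\le3/4$.
Is there a simple deterministic rule with ratio at least $0.696$ at every size?
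\end{enumerate}

\appendix
\section{Deferred proof of Theorem~\ref{thm:general}}
\label{app:general}

Any two payoffs differ by at most $n$, so we may shift $F$ to take values in $[0,n]$.
Let $k=\lceil\sqrt n\rceil$ and $J=2d+9$.
We may assume that $n$ is large in terms of $d$; in particular, $k\ge3J$.

The algorithm $\cD$ gives a fixed answer to each of the first $k$ requests.
Let $t_0$ be the most frequent of these requests, with ties broken by a fixed order on $\Sigma$.
The test \emph{passes} if fewer than $J$ requests in the prefix differ from $t_0$.
Its outcome depends only on the prefix histogram.

\paragraph{A virtual run.}
Let $\omega$ consist of a uniform permutation of $[k]$ together with the coins of $\cA$.
Sort the prefix, rearrange it by this permutation, and run $\cA$ on the result followed by the real suffix.
Let $V(\omega)$ be the payoff of this virtual run.
For fixed $\omega$, it depends on the real order only through the prefix histogram and the suffix.
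For random $\omega$, the virtual order is uniform, so $\E V$ is the expected payoff of $\cA$.

\paragraph{Case 1: the test passes.}
Let $F_0$ be the optimal payoff on $n$ copies of $t_0$.
On the suffix, $\cD$ mimics a fixed answer sequence that attains $F_0$.
Let $s=n-c^*(t_0)$ be the number of other requests.
By the Lipschitz property, $\cD$ earns at least $F_0-s-k$, while $V\le F_0+s$.
So $\cD$ earns at least $V-k-2s$.

To bound $s$, suppose that the test passes and request $k+1$ differs from $t_0$.
Then the first $k+1$ requests consist of a strict majority value and at most $J$ exceptions, and the last request is an exception.
Given the histogram of these $k+1$ requests, this has probability at most $J/(k+1)$.
Given the prefix, request $k+1$ is a uniformly random member of the suffix.
Hence
\[
\E[s\cdot\mathbf 1_{\mathrm{pass}}]\le J+(n-k)\cdot\frac{J}{k+1}=O(\sqrt n).
\]

\paragraph{Case 2: the test fails.}
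The distinct requests in the prefix can be split into two groups that each occupy at least $J$ positions.
If $t_0$ occurs at least $J$ times, take it alone as one group.
Otherwise, add distinct requests to a group until it occupies at least $J$ positions; it then occupies fewer than $2J$, leaving at least $J$.
The prefix therefore has $W\ge\binom kJ\ge(k/J)^J=\Omega(n^{d+9/2})$ arrangements.

For each instance $c$, let $f_c(\omega)\in[0,n]$ be the average of $V(\omega)\cdot\mathbf 1_{\mathrm{fail}}$ over arrival orders.
There are at most $|\Sigma|^n\le2^{n^{d+1}}$ instances.
Lemma~\ref{lem:newman}, with $\eta=1$ and $R=2n^{d+3}$, gives a single list $\omega_0,\dots,\omega_{R-1}$ that serves all of them.
The algorithm $\cD$ computes the index $I$ of the prefix, performs the virtual run with $\omega_{I\bmod R}$, and copies its answers on the suffix.

The real and virtual runs differ in at most $k$ pairs, so $\cD$ earns at least $V(\omega_{I\bmod R})-k$.
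Condition on a prefix histogram that fails the test.
By Lemma~\ref{lem:elias}, $I\bmod R$ is independent of the suffix and within total variation distance $R/W\le1/n$ of uniform.
This distance and the use of the list each cost at most $1$, so
\[
\E[V(\omega_{I\bmod R})\cdot\mathbf 1_{\mathrm{fail}}]\ge\E[V\cdot\mathbf 1_{\mathrm{fail}}]-2.
\]

Adding the two cases, the expected payoff of $\cD$ is at least
$\E V-k-2-2\,\E[s\cdot\mathbf 1_{\mathrm{pass}}]=\E V-O(\sqrt n)$. \qed

\end{document}
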